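# A short proof of the passage from normal to spherically symmetric Stein-type identities

Claude

*Autonomous unpublished manuscript*

**Abstract** Fourdrinier, Strawderman and Wells (2006) showed that a Stein-type identity which holds for the normal distribution at every variance has a counterpart for every spherically symmetric distribution with a residual vector, provided the expectations exist. No differentiability is required. We prove this theorem in full by a single polynomial approximation, in place of the original moment computation, completeness argument and continuity lemma. We also give a direct proof of its principal application: in the same model, Baranchik-type estimators with non-decreasing shrinkage functions valued in $[0,2]$ have quadratic risk no larger than that of the projection onto a polyhedral cone. This second proof rests on one change of variables.

**Keywords** Polyhedral cones · Quadratic loss · Residual vector · Spherically symmetric distribution · Stein's identity · Weierstrass approximation

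## 1 Introduction

We have two aims. The first, and the main one, is to simplify the proof of the central result (Theorem 1) of Fourdrinier, Strawderman and Wells (2006), hereafter FSW. The second is to do the same for their domination theorem for polyhedral cones. Throughout, $X$ and $\theta$ have dimension $p$, the residual vector $U$ has dimension $k\ge1$, and $(X,U)\sim \mathrm{SS}_{p+k}(\theta,0)$ means that the law of $(X-\theta,U)$ is invariant under the orthogonal group. This law need not have a density.

Stein (1981) proved that $E[(X-\theta)^{\mathrm T}g(X)]=\sigma^2E[\operatorname{div}g(X)]$ for $X\sim N_p(\theta,\sigma^2I)$ and weakly differentiable $g$, subject to integrability. Cellier and Fourdrinier (1995) obtained a version for $\mathrm{SS}_{p+k}(\theta,0)$ by conditioning on the radius and applying Stokes's theorem. FSW discovered that the normal identity by itself implies the spherical one, however irregular $g$ may be.

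Their proof has four steps.

1. Chi-square moments give the spherical identity when $(X,U)$ is normal.
2. Completeness of $\|X-\theta\|^2+\|U\|^2$ gives it on almost every sphere.
3. A lemma, proved from the conditional density of $X$ by polar coordinates and dominated convergence, shows that both sides are continuous in the radius. The identity therefore holds on every sphere.
4. One averages over the radius.

The third step is needed because the radius may have a singular distribution. The shortest account we know, Lemma 4.2 of Brandwein and Strawderman (2012), follows the same route and refers to the original work for that step. Completeness is also the tool by which Fourdrinier and Strawderman (2016) relate Stein's identity to Stokes's theorem.

We keep the conditional density and the last step, and replace the first three steps by one observation. The normal identity and the identity on a sphere are the same linear relation, evaluated at the radial weights $e^{-jt}$ and $(R^2-t)_+^{k/2}$ respectively. By Weierstrass's theorem, the second weight is a limit of linear combinations of the first. This works for each given $R$, so there is no exceptional set of radii to remove.

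The ingredients are classical. The conditional density is the one used by Cellier and Fourdrinier (1995). The pairing of a radial weight with half its tail integral goes back to Berger (1975); see Brandwein and Strawderman (2012, Lemma 3.4). Approximation by polynomials in $e^{-t}$ is the device of Lerch (1903) and Karamata (1930), and it underlies a standard proof of completeness itself. The saving comes from applying it directly to the one weight that the problem requires.

Section 2 contains the whole proof of the main theorem. Sections 3 and 4 treat polyhedral cones and do not use that theorem. Section 5 collects some comments.

## 2 From normal to spherically symmetric Stein-type identities

Given $\|X-\theta\|^2+\|U\|^2=R^2$, the vector $(X-\theta,U)$ is uniform on the sphere of radius $R$. We write $E_R$ for expectation under this uniform law, and $E$ for the unconditional expectation.

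Let $R>0$. Representing the uniform law as a normalized Gaussian vector shows that $\|X-\theta\|^2/R^2$ has the Beta$(p/2,k/2)$ distribution. Since $X-\theta$ is orthogonally invariant, $X$ has the familiar density $c_R(R^2-\|x-\theta\|^2)^{k/2-1}$ on the ball $\|x-\theta\|<R$, for a constant $c_R>0$. As $\|U\|^2=R^2-\|X-\theta\|^2$, it follows that

$$
E_R\big[\|U\|^{2m}h(X)\big]=c_R\int_{\mathbb R^p}h(x)\,\big(R^2-\|x-\theta\|^2\big)_+^{k/2+m-1}\,dx,\qquad m=1,2, \tag{1}
$$

whenever the integral exists.

**Theorem 1** (FSW) *Fix $\theta\in\mathbb R^p$, and let $g:\mathbb R^p\to\mathbb R^p$ and $f:\mathbb R^p\to\mathbb R$ be measurable. Suppose that, for every $\sigma^2>0$ and $Y\sim N_p(\theta,\sigma^2I)$,*

$$
E\big[(Y-\theta)^{\mathrm T}g(Y)\big]=\sigma^2E\big[f(Y)\big], \tag{2}
$$

*with both expectations finite. Then, for every $(X,U)\sim\mathrm{SS}_{p+k}(\theta,0)$ for which the two sides exist,*

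$$
E\big[\|U\|^2(X-\theta)^{\mathrm T}g(X)\big]=\frac1{k+2}\,E\big[\|U\|^4f(X)\big]. \tag{3}
$$

*Proof* After translating $f$ and $g$ we may take $\theta=0$. For continuous $\varphi$ on $[0,\infty)$ with $\varphi(t)=O(e^{-t})$, put

$$
\Lambda(\varphi)=\int_{\mathbb R^p}\Big\{x^{\mathrm T}g(x)\,\varphi(\|x\|^2)-\frac{f(x)}2\int_{\|x\|^2}^\infty\varphi(t)\,dt\Big\}\,dx .
$$

The functional $\Lambda$ is linear. If $|\varphi(t)|\le\varepsilon e^{-t}$ for all $t$, then $|\Lambda(\varphi)|\le\varepsilon M$, where $M=\int(|x^{\mathrm T}g(x)|+|f(x)|)\,e^{-\|x\|^2}dx$ is finite by hypothesis. Equation (2) with $\sigma^2=1/(2j)$ says that $\Lambda(e^{-jt})=0$, for $j=1,2,\dots$

Now fix $R>0$ and take $\varphi(t)=(R^2-t)_+^{k/2}$. As a function of $y=e^{-t}$, the product $e^t\varphi(t)$ is continuous on $(0,1]$ and vanishes near $0$. So for each $\varepsilon>0$, Weierstrass's theorem gives a polynomial $q$ with

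$$
\big|\varphi(t)-e^{-t}q(e^{-t})\big|\le\varepsilon e^{-t}\qquad\text{for all }t\ge0 .
$$

Since $\Lambda$ vanishes on $e^{-t}q(e^{-t})$, we get $|\Lambda(\varphi)|\le\varepsilon M$. Hence $\Lambda(\varphi)=0$, that is,

$$
\int x^{\mathrm T}g(x)\,(R^2-\|x\|^2)_+^{k/2}\,dx=\frac1{k+2}\int f(x)\,(R^2-\|x\|^2)_+^{k/2+1}\,dx .
$$

By (1), this is (3) with $E_R$ in place of $E$. For $R=0$ that identity is trivial, because $U=0$. Averaging over the radius gives (3). □

As in FSW, the theorem yields an unbiased estimator of a risk difference under the loss $\|\delta-\theta\|^2$. If (2) holds and the expectations involved are finite, expanding the square shows that the risk of $X+\|U\|^2g(X)/(k+2)$ minus the risk of $X$ equals

$$
\frac1{(k+2)^2}\,E\Big[\|U\|^4\big(\|g(X)\|^2+2f(X)\big)\Big].
$$

## 3 A cross-product inequality for non-weakly differentiable functions

To apply Theorem 1 to a polyhedral cone, FSW first establish (2) for shrinkage functions containing the indicator of a positively homogeneous set. Building on Sengupta and Sen (1991), they expand the normal density in a power series and integrate by parts term by term. They then pass to projections by conditioning.

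Domination requires only an inequality, and this can be read off from a dilation directly on each sphere. Differentiating along a family of rescalings is a well-known source of Stein-type identities; see, for example, Ley and Swan (2011, Sect. 4.3). It is useful here because the dilation preserves the set in question, so the derivative never falls on the indicator.

**Lemma 1** *Let $P$ be an orthogonal linear projection on $\mathbb R^p$ of rank $s\ge3$, and set $T_\lambda=\lambda P+(I-P)$. Let $\mathcal D$ be a Borel set with $T_\lambda\mathcal D=\mathcal D$ for all $\lambda>0$. Let $r$ be bounded and non-decreasing on $(0,\infty)$, and put*

$$
h(x)=\mathbb 1_{\mathcal D}(x)\,\frac{r(\|Px\|^2)}{\|Px\|^2},
$$

*with $h(x)=0$ when $Px=0$. Then, for all $\theta\in\mathbb R^p$ and $R>0$,*

$$
E_R\big[\|U\|^2h(X)\,(X-\theta)^{\mathrm T}PX\big]\ \ge\ \frac{s-2}{k+2}\,E_R\big[\|U\|^4h(X)\big]. \tag{4}
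$$

*Both sides are finite, and they are equal if $r$ is constant.*

*Proof* The function $w(x)=(R^2-\|x-\theta\|^2)_+^{k/2+1}/(k+2)$ is continuously differentiable with compact support, and

$$
\nabla w(x)=-(R^2-\|x-\theta\|^2)_+^{k/2}\,(x-\theta).
$$

Since $s\ge3$, both $h(x)$ and $h(x)\|Px\|$ are locally integrable. Hence $J(\lambda)=\int h(x)\,w(T_\lambda x)\,dx$ is finite for $\lambda>0$ and may be differentiated under the integral sign. The substitution $z=T_\lambda x$ has Jacobian $\lambda^s$ and preserves $\mathcal D$, so

$$
\lambda^{s-2}J(\lambda)=\int_{\mathcal D}\frac{r(\|Pz\|^2/\lambda^2)}{\|Pz\|^2}\,w(z)\,dz .
$$

The right side is non-increasing in $\lambda$, and it is constant if $r$ is constant. Differentiating the left side at $\lambda=1$ gives

$$
-\int h(x)\,(Px)^{\mathrm T}\nabla w(x)\,dx\ \ge\ (s-2)\int h(x)\,w(x)\,dx ,
$$

with equality for constant $r$. By (1), multiplying by $c_R$ turns this into (4). □

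## 4 Domination of the projection onto a polyhedral cone

Let $\mathcal C=\{x\mid a_j^{\mathrm T}x\le0,\ j=1,\dots,\ell\}$. We compare estimators with $\delta_0(X)=P_{\mathcal C}X$, the point of $\mathcal C$ nearest to $X$, and write $\mathcal R(\theta,\delta)=E\|\delta-\theta\|^2$.

Partition $\mathcal C$ according to which constraints hold with equality. The non-empty pieces $\mathcal C_0,\dots,\mathcal C_n$ are the relative interiors of the faces. If $A_i$ indexes the constraints active on $\mathcal C_i$, then $\mathcal C_i$ is a relatively open cone in the subspace $L_i=\{x\mid a_j^{\mathrm T}x=0,\ j\in A_i\}$. Let $s_i=\dim L_i$, and let $P_i$ be the orthogonal projection onto $L_i$. The Borel sets $\mathcal D_i=P_{\mathcal C}^{-1}\mathcal C_i$ partition $\mathbb R^p$.

We use the standard characterization of the projection onto a closed convex cone (see Robertson et al., 1988):

$$
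y=P_{\mathcal C}x\iff y\in\mathcal C,\quad (x-y)^{\mathrm T}y=0,\quad (x-y)^{\mathrm T}z\le0\ \text{ for all }z\in\mathcal C. \tag{5}
$$

Let $x\in\mathcal D_i$ and $y=P_{\mathcal C}x$. Taking $z=y\pm v$ for small $v\in L_i$ shows that $x-y\perp L_i$, so $P_{\mathcal C}x=P_ix$. By (5) again, $\lambda y+(x-y)$ projects to $\lambda y\in\mathcal C_i$ for every $\lambda>0$. Thus $P_i$ and $\mathcal D_i$ have the invariance property required in Lemma 1.

For $s_i\ge3$, let $h_i$ be the function $h$ of Lemma 1 formed from $P_i$, $\mathcal D_i$ and a function $r_i$, and put $b_i=(s_i-2)/(k+2)$. The Baranchik (1970) type estimator of FSW is

$$
\delta(X,U)=\delta_0(X)-\|U\|^2\sum_{i:\,s_i\ge3}b_i\,h_i(X)\,P_iX .
$$

**Theorem 2** *Let $(X,U)\sim\mathrm{SS}_{p+k}(\theta,0)$, and let $r_i:(0,\infty)\to[0,2]$ be non-decreasing for each $i$ with $s_i\ge3$.*

*(a) For every $\theta$, $\mathcal R(\theta,\delta)\le\mathcal R(\theta,\delta_0)$.*

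*(b) Suppose also that $\delta_0$ has finite risk on $\mathcal C$, that $(X,U)$ is not a point mass, and that $0<r_i<2$ on some open interval for at least one $i$ with $s_i\ge3$. Then the inequality is strict at some $\theta\in\mathcal C$.*

*Proof* (a) We have $\delta_0(X)=P_iX$ on $\mathcal D_i$, and $(P_iX-\theta)^{\mathrm T}P_iX=(X-\theta)^{\mathrm T}P_iX$. Therefore

$$
\|\delta-\theta\|^2-\|\delta_0-\theta\|^2=\sum_{i:\,s_i\ge3}\Big\{b_i^2\|U\|^4h_i(X)\,r_i(\|P_iX\|^2)-2b_i\|U\|^2h_i(X)\,(X-\theta)^{\mathrm T}P_iX\Big\}.
$$

For $R>0$, applying Lemma 1 to each cross product gives

$$
E_R\|\delta-\theta\|^2+\sum_{i:\,s_i\ge3}b_i^2\,E_R\Big[\|U\|^4h_i(X)\big(2-r_i(\|P_iX\|^2)\big)\Big]\le E_R\|\delta_0-\theta\|^2 . \tag{6}
$$

This also holds for $R=0$, when $U=0$ and $\delta=\delta_0$. Every term in (6) is non-negative, so we may average over the radius without any moment assumption. This proves (a).

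(b) Let $0<r_i<2$ on the open interval $I$, and choose $\theta\in\mathcal C_i$ with $\|\theta\|^2\in I$. By (5), $\mathcal D_i$ contains every point $y+\sum_{j\in A_i}t_ja_j$ with $y\in\mathcal C_i$ and $t_j\ge0$. The $a_j$ with $j\in A_i$ span $L_i^\perp$, so each ball about $\theta$ meets $\{x\in\mathcal D_i\mid\|P_ix\|^2\in I\}$ in a set of positive Lebesgue measure. By (1), the $i$th summand in (6) is positive for every $R>0$. The radius is positive with positive probability and $\mathcal R(\theta,\delta_0)$ is finite, so averaging (6) gives strict inequality. □

**Remark 1** Theorem 2 of FSW assumes in addition that the $r_i$ are absolutely continuous and that $\mathcal C$ has non-empty interior. For continuous $r_i$, the interval condition in (b) fails only when each $r_i$ is identically $0$ or identically $2$. In that case Lemma 1 is an equality and the two risks coincide, so no case of strict domination has been lost.

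## 5 Comments

The proof of Theorem 1 uses the normal identity only at the variances $1/(2j)$, $j=1,2,\dots$ After rescaling, any one sequence $\sigma_0^2/j$ will do. The proof also shows the role of the residual vector. The condition $k\ge1$ gives $X$ a conditional density and makes the weight $(R^2-t)_+^{k/2}$ continuous. The constant $k+2$ comes from integrating that weight once.

FSW also study shrinkage toward a closed convex set with piecewise smooth boundary, by combining Theorem 1 with a normal identity adapted from Kuriki and Takemura (2000). Section 2 supplies the first ingredient of that argument. We have not reproved the second.
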